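# Dithered Micro-Randomized Trials: Minimax Designs for Distal Causal Excursion Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A micro-randomized trial (MRT) randomizes each of $n$ participants at $T$ decision points, and $T$ often exceeds $n$. The distal causal excursion effect (DCEE) measures how one decision changes an end-of-study outcome when all other decisions follow the trial's own policy. Existing methods take that policy as given. We ask how precisely an MRT can estimate its own DCEE when the policy is chosen for this purpose, with no model for the outcome. The best conventional design has minimax mean squared error of order $1/(nT)$. Perturbing each participant's randomization probabilities by a concealed random seed reduces this to order $1/(nT^2)$. We find the exact minimax constant over all designs that do not react directly to past treatments. It is four times the first Dirichlet eigenvalue of a convex body determined by the effect model. For trials that must estimate the cumulative DCEE over every time window, the minimax error over these designs is of order $(\log T)^3/n$, against $T/n$ for conventional designs. In a planning calculation based on HeartSteps, the proposed design reduces the variance sixfold at a 5% loss of proximal information.

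## 1 Introduction

Micro-randomized trials (MRTs) evaluate digital interventions by repeatedly randomizing whether a participant receives a prompt (Klasnja et al., 2015). Their design and analysis were developed for proximal outcomes, which are measured after every decision point (Liao et al., 2016; Boruvka et al., 2018). A distal outcome is measured once, so hundreds of treatments must be assessed against a single response.

Qian (2025) introduced the distal causal excursion effect (DCEE) for this setting and gave estimators that tolerate a misspecified outcome model. Efficient estimators also exist for policy gradients (Kallus and Uehara, 2020) and for distal outcomes under stochastic policies (Wolf et al., 2026). All three take the trial as given, and a problem of scale remains. An additive effect spread over $T$ decision points gives a DCEE of order $1/T$, whereas the standard error from $n$ participants is of order $1/\sqrt{nT}$. The error is small relative to the effect only if $n\gg T$. HeartSteps had $n=37$ and $T=210$.

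We ask whether a different MRT can remove this requirement, and which MRT is best. Minimax designs have been found for other temporal experiments (Basse et al., 2023; Bojinov et al., 2023), but there the target is the same under every design. An excursion effect depends on the trial's policy (Guo et al., 2021). Choosing a design therefore chooses both the data and the estimand.

We propose *dithered* designs, in which a concealed random seed perturbs each participant's randomization probabilities. The DCEE of such a design can be estimated with error of order $1/(T\sqrt n)$. The variance reduction uses the mechanism of parameter-based exploration in reinforcement learning (Sehnke et al., 2010; Zhao et al., 2011). Our main contribution is to optimize over designs and estimators together. We obtain the exact asymptotic minimax risk for a prespecified model of the time-varying effect. We also obtain the minimax rate when the time window of interest is not known at the design stage.

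Section 2 defines the designs. Section 3 gives the estimator and the minimax theory. Section 4 revisits HeartSteps, and Section 5 discusses limitations.

## 2 Dithered Design Definition

### 2.1 Notation: MRT with a Concealed Seed

We follow the notation of Qian (2025). A participant has covariates $X_t$ and a binary treatment $A_t$ at each $t\in[T]=\{1,\dots,T\}$, and a distal outcome $Y$. The covariates include an eligibility indicator $I_t$, and $A_t=0$ when $I_t=0$. Overbars denote sequences. The history is $H_t=(\bar X_t,\bar A_{t-1})$, and $H_{T+1}=(\bar X_T,\bar A_T)$. We write $\mathbb P_n$ for the empirical mean and $|\cdot|$ for the Euclidean norm.

Let $\Xi$ collect the potential outcomes $X_t(\bar a_{t-1})$ and $Y(\bar a_T)$. We call its law a *population*. The class $\mathcal Q$ consists of all populations with $|Y(\bar a_T)|\le1$. Treatments may interact arbitrarily and may affect later covariates and eligibility.

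Fix a permitted range $[p_0-m,p_0+m]\subset(0,1)$, with $m>0$. A *design* $D$ specifies the law of a seed $U$, drawn and recorded at enrollment, and functions $p_t$ with values in this range. An eligible participant is treated with probability $P_t=p_t(U,H_t)$. We consider two classes.

- The class $\mathcal D_{\rm c}$ of *conventional* designs has $U$ constant. The probabilities may depend on $H_t$ in any way.
- The class $\mathcal D_{\rm nr}$ of *non-reactive* designs has $P_t=p_t(U,\bar X_t)$. The seed is arbitrary, and may be an entire random schedule of probabilities.

### 2.2 DCEE under a Dithered Design

Let $D^{t,1}$ and $D^{t,0}$ follow $D$, with the same seed, except that they set $A_t=I_t$ and $A_t=0$, respectively. For moderators $S_t$ contained in $H_t$, the DCEE is
$$\tau(t,s)=\mathbb E\{Y(D^{t,1})-Y(D^{t,0})\mid S_t=s\}.$$
This is Qian's definition, with $U$ regarded as a baseline variable. We write $\tau(t)$ when $S_t=\emptyset$.

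Let $f_t=f(t,S_t)\in\mathbb R^d$ be bounded features. Put $\Gamma=T^{-1}\sum_tf_tf_t^\top$ and $G=\mathbb E\Gamma$. When $G$ is invertible, the equally weighted projection of the DCEE on the features has coefficient
$$\beta^\star=(TG)^{-1}\gamma,\qquad \gamma:=\sum_{t=1}^T\mathbb E\{\tau(t,S_t)f_t\}.\tag{1}$$

A design is *dithered* along $f$ if
$$P_t=p_t^0(H_t)+f_t^\top U,\tag{2}$$
where $U$ has density $\psi^2$ on a bounded open set $K\subset\mathbb R^d$. We require $\psi$ to be positive on $K$ and to lie in the Sobolev space $H_0^1(K)$, so that it vanishes at the boundary. Define
$$\rho=-2\nabla\psi/\psi,\qquad J=\mathbb E|\rho(U)|^2=4\int_K|\nabla\psi|^2 .$$

**Example 1 (Dithering for the time-averaged DCEE).** Take $f_t=1$ and $P_t=p_0+U$. The *cosine-squared law of radius $m$* has density $m^{-1}\cos^2\{\pi u/(2m)\}$ on $(-m,m)$. For this law,
$$\rho(u)=\frac\pi m\tan\frac{\pi u}{2m},\qquad J=\frac{\pi^2}{m^2},\qquad \operatorname{Var}(U)=\Big(\frac13-\frac2{\pi^2}\Big)m^2.$$

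**Example 2 (Dithering preserves the DCEE under user burden).** As in Example 2 of Qian (2025), let $I_t\equiv1$ and $Y=\sum_tb_tA_t-\sum_{t<T}c_tA_tA_{t+1}+\epsilon$, with $\epsilon$ exogenous and $c_0=c_T=0$. The design of Example 1 gives $\tau(t)=b_t-(c_{t-1}+c_t)p_0$. The constant probability $p_0$ gives the same value.

**Example 3 (Dithering smooths the DCEE in general).** In Example 1, let $V(u)$ be the mean outcome under the constant probability $p_0+u$. Appendix A shows that $T\beta^\star=\mathbb EV'(U)$, whereas the undithered trial has $T\beta^\star=V'(0)$. By Taylor's theorem, these differ by at most $\frac12\operatorname{Var}(U)\sup|V'''|$.

**Remark 1 (Differences between dithering and earlier perturbation designs).** Sehnke et al. (2010) draw a policy parameter once per episode and differentiate its density. Zhao et al. (2011) compare the variance of that estimator with the variance of the stepwise estimator of Williams (1992). Saturation and local perturbation designs vary treatment probabilities between clusters (Baird et al., 2018; Viviano and Rudder, 2026). Design (2) borrows these ideas. To our knowledge, these literatures do not determine the best precision attainable for an effect defined relative to the design itself.

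### 2.3 Causal Assumptions and Identification

**Assumption 1.**

(a) (SUTVA.) Participants are independent and identically distributed, and their observed variables are the potential outcomes under their assigned treatments.

(b) (Concealment.) The seed affects covariates and outcomes only through the treatments, and $U$ is independent of $\Xi$.

(c) (Sequential randomization.) $P(A_t=1\mid\Xi,U,\bar A_{t-1})=I_tP_t$.

Concealment is ensured by using the seed only for randomization and not disclosing it. Participants may notice how often they are prompted, since this is a function of their treatments. Assumption 1 holds throughout. Define
$$W_t=\frac{I_t(A_t-P_t)}{P_t(1-P_t)},\qquad M=\sum_{t=1}^Tf_tW_t,\qquad \Lambda(u)=\prod_{t:I_t=1}p_t(u,H_t)^{A_t}\{1-p_t(u,H_t)\}^{1-A_t}.$$

**Theorem 2.1.** Under any design, $\gamma=\mathbb E(MY)$. Under a dithered design, also
$$\gamma=\mathbb E\{\rho(U)Y\}=\mathbb E(RY),\qquad R:=\frac{\int_K\rho\,\Lambda\,\psi^2}{\int_K\Lambda\,\psi^2}.\tag{3}$$
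Moreover, $R=\mathbb E\{\rho(U)\mid H_{T+1}\}=\mathbb E(M\mid H_{T+1})$, and
$$\mathbb E|R|^2\le\frac{J\,\mathbb E|M|^2}{J+\mathbb E|M|^2}\le J.\tag{4}$$

The first identity is due to Qian (2025, Theorem 2.1). Its weight $M$ has variance of order $T$ when a fixed fraction of decision points is eligible. Averaging $M$ over the seed leaves a weight whose variance is bounded in $T$. The proof is in Appendix A.

## 3 Estimators and Minimax Designs for DCEE

Equation (3) leads to the following estimator.

> **Algorithm 1: A two-stage estimator $\widehat\beta$ for a dithered MRT**
>
> **Stage 1:** Fit a working model $\widehat\mu=b(X_1)^\top\widehat\alpha$ for $Y$, where $b$ is a bounded vector of baseline features. The choice $\widehat\mu=0$ is allowed.
>
> **Stage 2:** Compute $R$ from (3), and set $\widehat\beta=(T\,\mathbb P_n\Gamma)^{-1}\,\mathbb P_n\{R(Y-\widehat\mu)\}$.

**Theorem 3.1 (Asymptotic normality for any number of decision points).** Fix $\psi$ and the dimensions of $f$ and $b$. Let $T$ and the population in $\mathcal Q$ vary arbitrarily with $n$, with $f$ and $b$ uniformly bounded. Suppose $\widehat\alpha-\alpha\to0$ in probability for a bounded deterministic sequence $\alpha$. Let $\zeta=R\{Y-b(X_1)^\top\alpha\}-T\Gamma\beta^\star$, and suppose the eigenvalues of $G$ and $\mathbb E\zeta\zeta^\top$ are bounded away from zero. Then $\Sigma=G^{-1}\mathbb E(\zeta\zeta^\top)G^{-1}$ is bounded, and
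$$T\sqrt n\;\Sigma^{-1/2}(\widehat\beta-\beta^\star)\xrightarrow{d}N(0,\mathrm{Id}).$$
The same holds with $\Sigma$ replaced by its plug-in sandwich estimator.

**Remark 2 (The analysis must change with the design).** For $f_t=1$, Qian's estimating function is $T^{-1}MY$ plus a function of $(U,H_{T+1})$. If $\operatorname{Var}(Y\mid U,H_{T+1})\ge\sigma^2$, its variance is at least $4\sigma^2T^{-2}\sum_t\mathbb EI_t$. This holds for every design and every outcome model, including the true one. The gain in Theorem 3.1 comes from using concealment in the analysis.

We now optimize the design. Let $S_t=\emptyset$ and $f_t=\varphi(t/T)$, where $\varphi:[0,1]\to\mathbb R^d$ is continuous and $\int_0^1\varphi\varphi^\top=\mathrm{Id}$. After a change of basis, this covers polynomial and spline models in time. Define
$$\mathcal R(\mathcal D)=\inf_{D\in\mathcal D}\ \inf_{\widetilde\beta}\ \sup_{\mathcal Q}\ \mathbb E|\widetilde\beta-\beta^\star|^2 .$$
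The inner infimum is over all estimators, which may be biased and may use the seeds. Let
$$K_\varphi=\Big\{u\in\mathbb R^d:\max_{0\le x\le1}|\varphi(x)^\top u|<m\Big\},\qquad v^\star=\max_{|p-p_0|\le m}p(1-p).$$
The first Dirichlet eigenvalue of $K$ is $\lambda(K)=\min\{\int|\nabla\psi|^2:\psi\in H_0^1(K),\ \int\psi^2=1\}$.

**Theorem 3.2 (Exact minimax risks).** As $n,T\to\infty$ at any relative rate,
$$\text{(a)}\quad nT\,\mathcal R(\mathcal D_{\rm c})\to d/v^\star,\qquad\qquad\text{(b)}\quad nT^2\,\mathcal R(\mathcal D_{\rm nr})\to4\lambda(K_\varphi).$$
The limit in (b) is attained by the design $P_t=p_0+\varphi(t/T)^\top U$, with $\psi$ the first eigenfunction of $K_\varphi$, together with Algorithm 1 with $\widehat\mu=0$.

For the time-averaged DCEE, Example 1 is thus asymptotically optimal, with risk $\pi^2/(m^2nT^2)$. For an intercept and a linear trend, $K_\varphi$ is the rhombus $|u_1|+\sqrt3|u_2|<m$.

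**Remark 3 (Scope of the lower bound).** Squared eigenfunctions are known to minimize Fisher information on bounded sets; see Bickel (1981). That fact only identifies the seed with the smallest $J$ in (2). Theorem 3.2(b) also rules out improvement from discrete arms, random switching times, and every other random schedule, even one that depends on $n$. Its proof constructs one family of populations that is nearly least favorable for all these designs at once.

Investigators may also want the cumulative effect $C(t_1,t_2)=\sum_{t=t_1}^{t_2}\tau(t)$ over a window not specified when the trial was designed. Define
$$\mathcal W(\mathcal D)=\inf_{D\in\mathcal D}\ \inf_{\widetilde C}\ \sup_{\mathcal Q}\ \max_{t_1\le t_2}\ \mathbb E\{\widetilde C(t_1,t_2)-C(t_1,t_2)\}^2 .$$

**Theorem 3.3 (One design for all windows).** There are absolute constants $c_1,c_2>0$ such that, for $T\ge T_0(m)$ and $n\ge\log T$,
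$$c_1\frac{(\log T)^3}{m^2n}\le\mathcal W(\mathcal D_{\rm nr})\le c_2\frac{(\log T)^3}{m^2n}.$$
In contrast, $n\,\mathcal W(\mathcal D_{\rm c})/T\to1/v^\star$ as $n,T\to\infty$.

**Remark 4 (Relation to private counting).** The upper bound gives each dyadic time interval its own seed, as in the binary tree mechanism for differential privacy (Dwork et al., 2010; Chan et al., 2011). The lower bound telescopes maxima along a tree. Bairaktari et al. (2026) use that device to prove the mechanism optimal; see also Harrison and Leeman (2026). Their bounds rely on a privacy constraint, which an MRT need not satisfy. We use the device to construct bounded outcomes whose DCEE is hard to estimate.

The last result shows which features of the proposal are unavoidable.

**Theorem 3.4 (Limits for the time-averaged DCEE).** Let $f_t=1$. Take any sequence of designs and estimators with $n,T\to\infty$, and let $r_{n,T}$ be the worst-case mean squared error over $\mathcal Q$.

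(a) Even for reactive designs, $\liminf nT^2r_{n,T}\ge4$.

(b) For non-reactive designs with $T^{-1}\sum_t\operatorname{Var}(P_t)\le\nu$ in every population, $\liminf nT^2r_{n,T}\ge1/\nu$.

(c) If the target is instead the DCEE of the constant probability $p_0$, then $\liminf nTr_{n,T}\ge2/\{\pi p_0(1-p_0)\}$, whichever designs generate the data.

**Remark 5 (The price of dithering).** By (c), the faster rate cannot be obtained for the DCEE of the undithered trial. There is also a proximal cost. Proximal precision is governed by $P_t(1-P_t)$ (Liao et al., 2016), and Example 1 lowers its mean by $\nu=\operatorname{Var}(U)$. Since $J=(\pi^2/3-2)/\nu$, that design is within a factor 1.29 of the bound in (b).

Two arms at $p_0\pm m$ would estimate $\{V(m)-V(-m)\}/(2m)$ with variance at most $1/(m^2n)$. That contrast is generally not the summed DCEE of the two-arm trial, and its proximal cost is the larger amount $m^2$.

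## 4 Application

We compare designs for a trial resembling HeartSteps. Qian (2025) analyzes its first $T=175$ decision points, of which about 80% were eligible and were randomized with probability $0.6$.

For planning, suppose that eligibility is exogenous, with 140 eligible points on average. Suppose also that $Y$ equals a correctly modeled baseline term plus independent noise of variance $\sigma^2$. With the true outcome model, Qian's estimator of $T\beta^\star$ for $f_t=1$ has asymptotic variance $(140/0.24)\sigma^2/n$. Under Example 1, Algorithm 1 has asymptotic variance $\mathbb E(R^2)\sigma^2/n$.

We bound $\mathbb ER^2$ by (4). Here $\mathbb EM^2=140\,\mathbb E\{(0.6+U)^{-1}+(0.4-U)^{-1}\}$, and symmetry of $U$ gives
$$\mathbb E(c\pm U)^{-1}\le c^{-1}\{1+\operatorname{Var}(U)/(c^2-m^2)\}\qquad(c>m).$$
The table is calculated from these formulas, without simulation.

| Range of $P_t$ | Variance, in units of $\sigma^2/n$ | $\mathbb E\{P_t(1-P_t)\}$ |
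|---|---|---|
| 0.6 (HeartSteps) | 583 | 0.240 |
| 0.5 to 0.7 | at most 369 | 0.239 |
| 0.4 to 0.8 | at most 176 | 0.235 |
| 0.3 to 0.9 | at most 94 | 0.228 |

The last design reaches the same distal precision with less than one sixth as many participants. It sends the same expected number of prompts per participant and loses about 5% of the proximal information. The advantage can be smaller when time-varying covariates strongly predict $Y$, because Algorithm 1 adjusts only for baseline variables.

## 5 Discussion

We determined how precisely an MRT can estimate its own DCEE. Concealed variation in the randomization probabilities reduces the minimax mean squared error by a factor of order $T$. Covering all time windows costs a further factor of order $(\log T)^3$. Neither result needs a model for how treatments act.

Several questions remain. First, the lower bounds in Theorems 3.2(b) and 3.3 exclude reactive seeded designs. Under such a design, an excursion changes later assignments directly, so a prompt with no effect on the participant can have a nonzero DCEE. For these designs we have established only the rate for the time-averaged effect. Second, Theorems 2.1 and 3.1 allow arbitrary moderators, but the exact constant is proved only for features of time. Third, the constants in Theorem 3.3 are not sharp, and its upper bound gives no gain at the length of HeartSteps.

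## Supplementary Materials

Appendices A and B prove Theorems 2.1 and 3.1. Appendix C develops two lemmas for lower bounds and proves Theorem 3.4. Appendices D and E prove Theorems 3.2 and 3.3.

## References

Bairaktari, K., Dahl, M. E. and Larsen, K. G. (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

Baird, S., Bohren, J. A., McIntosh, C. and Özler, B. (2018). Optimal design of experiments in the presence of interference. *Review of Economics and Statistics* 100.

Basse, G., Ding, Y. and Toulis, P. (2023). Minimax designs for causal effects in temporal experiments with treatment habituation. *Biometrika* 110.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9.

Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023). Design and analysis of switchback experiments. *Management Science* 69.

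Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *Journal of the American Statistical Association* 113.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22.

Chan, T.-H. H., Shi, E. and Song, D. (2011). Private and continual release of statistics. *ACM Transactions on Information and System Security* 14.

Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. N. (2010). Differential privacy under continual observation. *STOC*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Guo, F. R., Richardson, T. S. and Robins, J. M. (2021). Discussion of "Estimating time-varying causal excursion effects in mobile health with binary outcomes". *Biometrika* 108.

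Harrison, C. and Leeman, E. (2026). Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

Kallus, N. and Uehara, M. (2020). Statistically efficient off-policy policy gradients. *ICML*.

Klasnja, P. et al. (2015). Microrandomized trials: an experimental design for developing just-in-time adaptive interventions. *Health Psychology* 34.

Liao, P., Klasnja, P., Tewari, A. and Murphy, S. A. (2016). Sample size calculations for micro-randomized trials in mHealth. *Statistics in Medicine* 35.

Qian, T. (2025). Distal causal excursion effects: modeling long-term effects of time-varying treatments in micro-randomized trials. arXiv:2502.13500.

Sehnke, F. et al. (2010). Parameter-exploring policy gradients. *Neural Networks* 23.

Viviano, D. and Rudder, J. (2026). Policy design in experiments with unknown interference. arXiv:2011.08174 (first version 2020).

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.

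Wolf, J. M., Mitra, N. and Ertefaie, A. (2026). Nonparametric estimation of optimal stochastic just-in-time adaptive interventions for distal outcomes. arXiv:2606.25107.

Zhao, T., Hachiya, H., Niu, G. and Sugiyama, M. (2011). Analysis and improvement of policy gradient estimation. *NeurIPS*.

## A Proof of Identification Result (Theorem 2.1)

Given $(\Xi,U)$, a treatment sequence that respects eligibility has probability $\Lambda(U)$. Its probabilities under $D^{t,1}$ and $D^{t,0}$ are obtained by multiplying by
$$\frac{1(A_t=I_t)}{P(A_t=I_t\mid U,H_t)}\quad\text{and}\quad\frac{1(A_t=0)}{P(A_t=0\mid U,H_t)},$$
respectively. These factors differ by $W_t$. Since $f_t$ is determined before $A_t$, we have $\mathbb E\{\tau(t,S_t)f_t\}=\mathbb E(f_tW_tY)$. Summing gives $\gamma=\mathbb E(MY)$.

Now assume (2). For a bounded function $k=k(\Xi,\bar A_T)$, let $V_k(u)=\mathbb E(k\mid U=u)$. This is the expectation over $\Xi$ of a finite sum of terms $k\Lambda(u)$. The law of $\Xi$ does not depend on $u$, so $V_k$ is a polynomial. Because $\nabla\log\Lambda(U)=M$, we have $\nabla V_k(U)=\mathbb E(kM\mid U)$. Taking $k=Y$ gives the formulas in Example 3. Next,
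$$\mathbb E(kM)=\int_K\psi^2\nabla V_k=-2\int_KV_k\,\psi\nabla\psi=\mathbb E\{k\rho(U)\}.\tag{5}$$
The middle equality holds for $\psi\in C_c^\infty(K)$ by integration by parts, and extends to $H_0^1(K)$ by continuity.

By Bayes' rule, the density of $U$ given $(\Xi,\bar A_T)$ is proportional to $\Lambda\psi^2$, which depends only on $H_{T+1}$. Hence $R=\mathbb E\{\rho(U)\mid\Xi,\bar A_T\}$, and (5) gives $R=\mathbb E(M\mid\Xi,\bar A_T)$. Both $Y$ and $H_{T+1}$ are functions of $(\Xi,\bar A_T)$, so (3) and the two formulas for $R$ follow.

Finally, $R=\mathbb E\{cM+(1-c)\rho(U)\mid H_{T+1}\}$ for every constant $c$, and $\mathbb E(M\mid U)=0$. Jensen's inequality gives $\mathbb E|R|^2\le c^2\mathbb E|M|^2+(1-c)^2J$. Minimizing over $c$ proves (4). ∎

## B Proof of Asymptotic Normality (Theorem 3.1)

Write $\theta=T\beta^\star$, $\widehat\theta=T\widehat\beta$ and $b=b(X_1)$. By (3) and (4), $\theta$ is bounded. Also $\mathbb E(Rb^\top)=\mathbb E(Mb^\top)=0$, so $\mathbb E\zeta=0$. Algebra gives
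$$\widehat\theta-\theta=(\mathbb P_n\Gamma)^{-1}\{\mathbb P_n\zeta-\mathbb P_n(Rb^\top)(\widehat\alpha-\alpha)\}.$$
By Chebyshev's inequality, $\mathbb P_n\Gamma-G$, $\mathbb P_n(Rb^\top)$ and $\mathbb P_n\zeta$ are $O_p(n^{-1/2})$. Thus $\widehat\theta-\theta=G^{-1}\mathbb P_n\zeta+o_p(n^{-1/2})$.

We have $|\zeta|\le c(1+|R|)$ for a constant $c$, and $|R|^2\le\mathbb E\{|\rho(U)|^2\mid H_{T+1}\}$. The law of $\rho(U)$ is fixed and square integrable, so $|\zeta|^2$ is uniformly integrable along the sequence. This bounds $\Sigma$ and verifies Lindeberg's condition, proving normality.

Uniform integrability also gives $\mathbb P_n\zeta\zeta^\top-\mathbb E\zeta\zeta^\top=o_p(1)$. The plug-in version $\widehat\zeta$ satisfies
$$\mathbb P_n|\widehat\zeta-\zeta|^2\le c'\{|\widehat\alpha-\alpha|^2\,\mathbb P_n|R|^2+|\widehat\theta-\theta|^2\}=o_p(1).$$
The sandwich estimator is therefore consistent. ∎

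## C Lower Bound Lemmas and Proof of Theorem 3.4

All lower bounds use populations in which each $X_t$ is a fixed constant and $I_t=1$. The law of $(U,\bar A_T)$ then depends only on the design. The first lemma is an application of the van Trees inequality (Gill and Levit, 1995).

**Lemma C.1.** Let the $f_t\in\mathbb R^d$ be deterministic. Suppose the data come from design $D$, and $\gamma$ is defined by design $D'$. Let $g:\{0,1\}^T\to\mathbb R^d$ satisfy $|g|\le B$, and put
$$x=\mathbb E_{D'}\{M^\top g(\bar A_T)\},\qquad y=\mathbb E_D|g(\bar A_T)|^2.$$
For every estimator $\widetilde\gamma$ and every $\varepsilon\in(0,1)$,
$$\sup_{\mathcal Q}\mathbb E|\widetilde\gamma-\gamma|^2\ge\frac{x^2}{ny/(1-\varepsilon^2)+\pi^2d^2B^2/\varepsilon^2}.\tag{6}$$

*Proof.* Let $r=\varepsilon/(B\sqrt d)$. For $h\in[-r,r]^d$, let $Y(\bar a_T)\in\{-1,1\}$ have mean $h^\top g(\bar a_T)$, which is at most $\varepsilon$ in absolute value. By Theorem 2.1, $\gamma=\Omega h$, where $\Omega=\mathbb E_{D'}(Mg^\top)$ has trace $x$.

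Give the coordinates of $h$ independent cosine-squared priors of radius $r$, with joint density $q$. Given all seeds and treatments, the joint density of $h$ and the outcomes is $q(h)\prod_{i=1}^n(1+Y_ih^\top g_i)/2$, where $g_i$ is the value of $g$ for participant $i$. Let $S$ be its logarithmic gradient in $h$.

Since $q$ vanishes at the boundary, integration by parts gives $\mathbb E\{(\widetilde\gamma-\Omega h)^\top S\}=x$. The prior score and the $n$ outcome scores are orthogonal, so
$$\mathbb E|S|^2=\frac{d\pi^2}{r^2}+n\,\mathbb E\frac{|g|^2}{1-(h^\top g)^2}.$$
This is at most the denominator in (6). The Cauchy–Schwarz inequality now bounds the Bayes risk, and hence the worst-case risk. ∎

We take $D'=D$ except in the proof of Theorem 3.4(c).

**Lemma C.2.** Let the design be non-reactive. For disjoint blocks $B_1,\dots,B_N\subset[T]$ of sizes $\ell_j\ge1$, put $Z_j=\ell_j^{-1}\sum_{t\in B_j}(A_t-p_0)$ and $z^U=\mathbb E(Z\mid U)$.

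(a) We have $z^U\in[-m,m]^N$ and $\mathbb E|Z-z^U|^2\le\sum_j1/(4\ell_j)$.

(b) Suppose $F:\mathbb R^N\to\mathbb R$ is continuously differentiable and $\partial_jF$ is $\kappa$-Lipschitz in $z_j$. Then, for $t\in B_j$,
$$\big|\ell_j\,\mathbb E\{W_tF(Z)\}-\mathbb E\,\partial_jF(Z)\big|\le\kappa/\ell_j .$$

*Proof.* Given $U$, the treatments are independent Bernoulli variables with means in $[p_0-m,p_0+m]$. This proves (a). Conditioning also on all treatments except $A_t$ gives
$$\mathbb E\{W_tF(Z)\}=\mathbb E\{F(Z)|_{A_t=1}-F(Z)|_{A_t=0}\}.$$
The difference is the integral of $\partial_jF$ over a segment of length $1/\ell_j$ with $Z$ as one endpoint. This proves (b). ∎

*Proof of Theorem 3.4.* Here $\gamma=T\beta^\star$. In each case we apply (6) with $B=1$, let $n,T\to\infty$, and then let $\varepsilon\to0$.

For (a), take $g=2A_1-1$. Then $\mathbb E(W_1g)=2$ and $\mathbb E(W_tg)=0$ for $t>1$. Thus $x=2$ and $y=1$.

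For (b), take $g=T^{-1}\sum_t(A_t-\mathbb EA_t)$. Conditional independence gives $x=1$ and $y\le\operatorname{Var}(T^{-1}\sum_tP_t)+1/(4T)\le\nu+1/(4T)$.

For (c), let $D'$ use the constant probability $p_0$, and take $g=\operatorname{sign}\sum_t(A_t-p_0)$. Then $y\le1$ and $x=\mathbb E_{D'}|M|$. The central limit theorem and uniform integrability give $x^2/T\to2/\{\pi p_0(1-p_0)\}$. ∎

## D Proof of the Exact Minimax Risks (Theorem 3.2)

We use the following facts about nonempty bounded open convex sets. The first eigenfunction $\psi$ of $K$ is smooth and positive in $K$, and $-\Delta\psi=\lambda(K)\psi$. Enlarging $K$ cannot increase $\lambda(K)$, and $\lambda(cK)=c^{-2}\lambda(K)$. Finally, by Brascamp and Lieb (1976, Section 6),
$$\lambda(\tfrac12K+\tfrac12K')\le\tfrac12\lambda(K)+\tfrac12\lambda(K').\tag{7}$$

We first construct the function that defines the hard populations.

**Lemma D.1.** Let $\Phi$ be an $N\times d$ matrix of rank $d$ with rows $\Phi_j^\top$, and let $K_\Phi=\{u:\|\Phi u\|_\infty<m\}$. For every $\eta>0$ there is a smooth, compactly supported $F:\mathbb R^N\to\mathbb R^d$ such that
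$$2\sum_{j=1}^N\Phi_j^\top\partial_jF(z)-|F(z)|^2\ge\frac{4\lambda(K_\Phi)}{(1+\eta)^2}\qquad\text{for all }z\in[-m,m]^N.\tag{8}$$

*Proof.* Write $z=w(z)+\Phi u(z)$, with $w(z)$ orthogonal to the range of $\Phi$. The sum in (8) is the divergence of $F$ in $u$, with $w$ held fixed.

Cover the compact set $w([-m,m]^N)$ by finitely many open sup-norm balls of radius $\eta m$, with centers $w_i$ in that set. Choose smooth functions $\chi_i\ge0$, compactly supported in these balls, that sum to one on the set. Define the nonempty bounded open convex sets
$$K_i=\{u:\|w_i+\Phi u\|_\infty<(1+\eta)m\}.$$
The triangle inequality gives $\frac12K_i+\frac12(-K_i)\subset(1+\eta)K_\Phi$. Since $\lambda(-K_i)=\lambda(K_i)$, inequality (7) implies $\lambda(K_i)\ge\lambda(K_\Phi)/(1+\eta)^2$.

Let $\psi_i$ be the first eigenfunction of $K_i$, and put $F_i=-2\nabla\log\psi_i$. Direct differentiation gives
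$$2\operatorname{div}F_i-|F_i|^2=4\lambda(K_i)\quad\text{on }K_i.$$
Define $F(z)=\sum_i\chi_i\{w(z)\}F_i\{u(z)\}$, omitting terms with $\chi_i=0$. If $z$ is in the cube and $w(z)$ is in the support of $\chi_i$, then $u(z)\in K_i$. Hence $F$ is well defined and smooth near the cube.

The divergence in $u$ does not differentiate the $\chi_i$. By convexity, $|F|^2\le\sum_i\chi_i|F_i|^2$ on the cube. The left side of (8) is therefore at least $4\sum_i\chi_i\lambda(K_i)$. Multiplying $F$ by a smooth cutoff equal to one near the cube completes the proof. ∎

*Proof of Theorem 3.2.* The matrix $G$ is deterministic and tends to $\mathrm{Id}$. By (1), the risk for $\beta^\star$ is $\{1+o(1)\}T^{-2}$ times the risk for $\gamma$. We work with $\gamma$.

*Upper bound in (b).* The stated design respects the permitted range by the definition of $K_\varphi$. By Theorem 2.1, $\mathbb P_n(RY)$ is unbiased and has risk at most $J/n=4\lambda(K_\varphi)/n$.

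*Lower bound in (b).* Fix $\eta\in(0,1)$. Divide $[0,1]$ into $N$ equal intervals, and let $\Phi_j$ be the average of $\varphi$ on the $j$th interval. Choose $N$ so that $|\varphi-\Phi_j|\le\eta$ on that interval for every $j$. Orthonormality gives $|u|\le\max_x|\varphi(x)^\top u|$, so
$$\|\Phi u\|_\infty\ge(1-\eta)\max_x|\varphi(x)^\top u|.$$
Thus $\Phi$ has rank $d$, and $\lambda(K_\Phi)\ge(1-\eta)^2\lambda(K_\varphi)$.

Take $F$ from Lemma D.1. Neither $N$ nor $F$ depends on $n$, $T$ or the design. Use the blocks $B_j=\{t:(j-1)/N<t/T\le j/N\}$ and set $g=F(Z)$. Since $\ell_j^{-1}\sum_{t\in B_j}f_t\to\Phi_j$, Lemma C.2(b) gives
$$2x-y=\mathbb E\Big\{2\sum_j\Phi_j^\top\partial_jF(Z)-|F(Z)|^2\Big\}+o(1).$$
The function in braces is Lipschitz. By Lemma C.2(a), replacing $Z$ by $z^U$ changes its expectation by $o(1)$. Both errors are uniform over non-reactive designs. Hence (8) yields
$$2x-y\ge4\lambda(K_\varphi)\Big(\frac{1-\eta}{1+\eta}\Big)^2-o(1).$$
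Apply the inequality $x^2/w\ge2cx-c^2w$, valid for $w>0$, to (6) with $c=1-\varepsilon^2$ and $w$ equal to the denominator divided by $n$. This gives
$$n\sup_{\mathcal Q}\mathbb E|\widetilde\gamma-\gamma|^2\ge(1-\varepsilon^2)(2x-y)-\frac{\pi^2d^2\sup|F|^2}{\varepsilon^2n}.$$
Let $n,T\to\infty$, and then let $\varepsilon,\eta\to0$.

*Upper bound in (a).* Use a constant probability attaining $v^\star$. The $W_t$ are martingale differences, so $\mathbb P_n(MY)$ has risk at most $T\operatorname{tr}(G)/(nv^\star)$.

*Lower bound in (a).* With constant covariates and no seed, $M$ is a function of $\bar A_T$. It satisfies $\mathbb E|M|^2\ge T\operatorname{tr}(G)/v^\star$. Its increments are uniformly bounded, so Burkholder's inequality gives $\mathbb E|M|^4\le c_0T^2$, with $c_0$ independent of $T$ and the design.

Take $g=T^{-1/2}M\,1(|M|\le B\sqrt T)$. Then $x=\sqrt T\,y$ and $y\ge\operatorname{tr}(G)/v^\star-c_0/B^2$. As above, (6) gives
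$$\frac nT\sup_{\mathcal Q}\mathbb E|\widetilde\gamma-\gamma|^2\ge(1-\varepsilon^2)y-\frac{\pi^2d^2B^2}{\varepsilon^2n}.$$
Let $n,T\to\infty$, and then let $B\to\infty$ and $\varepsilon\to0$. ∎

## E Proof of the Minimax Rate for All Windows (Theorem 3.3)

For conventional designs, the lower bound is Theorem 3.2(a) with $\varphi=1$. It is attained by a constant probability and the estimators $\mathbb P_n(Y\sum_{t=t_1}^{t_2}W_t)$. We turn to non-reactive designs.

### E.1 Upper bound

Put $L_0=\lceil\log_2T\rceil+1$, and consider the dyadic intervals $v$ of $[2^{L_0-1}]$. Each $t$ lies in $L_0$ of them. Draw independent cosine-squared seeds $U_v$ of radius $m/L_0$, and set $P_t=p_0+\sum_{v\ni t}U_v$. This design respects the permitted range and is dithered along the features $1(t\in v)$.

The coordinates $\rho_v$ of $\rho(U)$ are independent and centered, with variance $\pi^2L_0^2/m^2$. Theorem 2.1 does not require $G$ to be invertible, and gives $\mathbb E(\rho_vY)=\sum_{t\in v}\tau(t)$. Every window is a disjoint union of at most $2L_0$ dyadic intervals. Summing $\mathbb P_n(\rho_vY)$ over those intervals gives an unbiased estimator with variance at most $2\pi^2L_0^3/(m^2n)$.

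### E.2 Lower bound

Let $L=\lfloor\frac14\log_8T\rfloor$, $N=8^L$ and $\ell=\lfloor T/N\rfloor\ge N^3$. Assume $T$ is large enough that $N\ge4/m$. Split the first $N\ell$ decision points into consecutive blocks $B_1,\dots,B_N$ of size $\ell$. Define $Z$ as in Lemma C.2, and put $M_j=\sum_{t\in B_j}W_t$.

Arrange $[N]$ in a tree by repeatedly splitting each interval into eight equal consecutive children. Below, $v$ ranges over the internal nodes, with children $v_1,\dots,v_8$ and weight $\omega_v=|v|/N$. Thus $\sum_v\omega_v=L$. Define
$$\Delta_v(z)=\max_{j\in v_4}z_j-\max_{j\in v_1}z_j.$$

**Lemma E.1.** For every $z\in\mathbb R^N$, we have $\sum_v\omega_v|\Delta_v(z)|\le16\|z\|_\infty$.

*Proof.* No child has a larger maximum than $v$, and one of $v_1,v_4$ has a maximum smaller by at least $|\Delta_v|$. Therefore
$$\frac{|\Delta_v(z)|}8\le\max_{j\in v}z_j-\frac18\sum_{k=1}^8\max_{j\in v_k}z_j.$$
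Multiply by $\omega_v$ and sum over $v$. The right side telescopes to $\max_jz_j-N^{-1}\sum_jz_j\le2\|z\|_\infty$. ∎

Let $h_v$ equal $-1$ on the left half of $v$, $+1$ on its right half, and zero elsewhere. These are distinct Haar functions, so they are orthogonal. Put $w_v(j)=|v|^{-1}\sum_{i\ge j}h_v(i)$. This function vanishes outside $v$. At $j=\min v+r$ in $v$, it equals $\min(r,|v|-r)/|v|$. In particular, $0\le w_v\le1/2$, and
$$w_v\le1/8\ \text{ on }v_1,\qquad w_v\ge3/8\ \text{ on }v_4.\tag{9}$$

**Lemma E.2.** There are functions $F_v:\mathbb R^N\to[-1,1]$ such that every non-reactive design satisfies
$$\sum_v\omega_v\sum_jw_v(j)\,\mathbb E\{M_jF_v(Z)\}\ge\frac{L^2}{1536\,m}.$$

*Proof.* Set $\delta=96m/L$. Let $k_v$ be $\Delta_v/\delta$ clipped to $[-1,1]$. Let $\xi$ be uniform on $[-m,m]^N$ and independent of the data, and define $F_v(z)=\mathbb Ek_v(z+\xi)$.

The function $k_v$ is $1/\delta$-Lipschitz in each coordinate, so $\partial_jF_v(z)=\mathbb E\,\partial_jk_v(z+\xi)$. Integrating over $\xi_j$ gives
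$$\partial_jF_v(z)=\frac1{2m}\mathbb E\{k_v(z+\xi)|_{\xi_j=m}-k_v(z+\xi)|_{\xi_j=-m}\}.$$
This derivative is continuous, and is $1/(m\delta)$-Lipschitz in $z_j$. Summing Lemma C.2(b) over $t\in B_j$ gives
$$\big|\mathbb E\{M_jF_v(Z)\}-\mathbb E\,\partial_jk_v(Z+\xi)\big|\le\frac1{m\delta\ell}.\tag{10}$$

At almost every $z$, the maxima over $v_1$ and $v_4$ are uniquely attained and $|\Delta_v(z)|\ne\delta$. At such points, (9) gives
$$\sum_jw_v(j)\,\partial_jk_v(z)\ge\frac{1\{|\Delta_v(z)|<\delta\}}{4\delta}\ge\frac1{4\delta}\Big\{1-\frac{|\Delta_v(z)|}\delta\Big\}.$$
The vector $Z+\xi$ has a density. By Lemma C.2(a), $\mathbb E\|Z+\xi\|_\infty\le2m+\sqrt{N/(4\ell)}\le3m$. Lemma E.1 therefore yields
$$\sum_v\omega_v\sum_jw_v(j)\,\mathbb E\,\partial_jk_v(Z+\xi)\ge\frac1{4\delta}\Big(L-\frac{48m}\delta\Big)=\frac L{8\delta}.$$
The weighted sum of the errors in (10) is at most $LN/(m\delta\ell)\le L/(16\delta)$. Subtracting leaves $L/(16\delta)=L^2/(1536m)$. ∎

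We now apply Lemma C.1 to each window $[1,i\ell]$, $i\in[N]$, with
$$f_t=1(t\le i\ell),\qquad g^{(i)}=\sum_vh_v(i)F_v(Z).$$
Denote the resulting quantities by $x_i$ and $y_i$. Each $i$ belongs to $L$ internal nodes, so $|g^{(i)}|\le L$. Orthogonality of the Haar functions gives
$$\frac1N\sum_iy_i=\sum_v\omega_v\,\mathbb EF_v(Z)^2\le L.$$
Since $x_i=\sum_{j\le i}\mathbb E(M_jg^{(i)})$, exchanging the sums and using Lemma E.2 gives
$$\frac1N\sum_ix_i=\sum_v\omega_v\sum_jw_v(j)\,\mathbb E\{M_jF_v(Z)\}\ge\frac{L^2}{1536\,m}.$$
Take $\varepsilon^2=1/2$ in (6). By the Cauchy–Schwarz inequality, the worst-case risk over these windows is at least
$$\frac1N\sum_i\frac{x_i^2}{2ny_i+2\pi^2L^2}\ge\frac{\{L^2/(1536m)\}^2}{2nL+2\pi^2L^2}\ge\frac{L^3}{22\cdot1536^2\,m^2n}.$$
The last step uses $n\ge\log T\ge L$. Since $L\ge\frac18\log_8T$, the lower bound follows. ∎
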